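# REMOVING THE ERROR FLOOR OF QUANTIZED MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When gradients are computed at quantized weights, known regret bounds level off at an error set by the quantization resolution and the dimension $d$. This error remains even if the best model is itself quantized. In this paper, we determine the cost of removing it. The workers hold $m$-bit weights, and the benchmark is the best model with $m-s$ bits. For convex losses, we show that (i) the average regret against this model converges to zero at rate $\tilde O(1/\sqrt T)$, with either full-precision or quantized gradients; (ii) the optimal coefficient of this rate is $2^{\Theta(d/2^s)}$, up to factors polynomial in $d$ and the number of quantization levels; and (iii) for a benchmark of fixed bit-width, the coefficient is polynomial in $d$ exactly when $s\ge\log_2d-\log_2\log_2d-O(1)$. The results concern regret, and the server's computation is not efficient.

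## 1 INTRODUCTION

Quantization reduces both the storage of a model and the communication needed to train it. Weights can be stored with a few bits each (Courbariaux et al., 2015; Hou & Kwok, 2018), and gradients can be transmitted in a similar format (Alistarh et al., 2017; Wen et al., 2017). When the two are combined, the server only learns about the loss through quantized gradients at quantized weights.

Hou et al. (2019) analyzed this combination in online convex learning. With weight and gradient resolutions $\Delta_w$ and $\Delta_g$, their main bound is

$$\mathbb E\frac{R(T)}T\le O\left(\sqrt{\tfrac{1+\sqrt{2d-1}}2\Delta_g+1}\cdot\frac d{\sqrt T}\right)+LD\sqrt{D^2+\frac{d\alpha^2\Delta_w^2}4}.\tag{1}$$

Here $L$ is the smoothness constant, $D$ the diameter of the domain, and $\alpha$ the largest weight scale. For normally distributed gradients, they also show that clipping makes the first square root dimension-free, at the price of a second error term.

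A nonvanishing quantization term also appears in other analyses of low-precision training (Li et al., 2017; Li & De Sa, 2019), including recent ones (Nikdan et al., 2026; Counathe et al., 2026; Xu et al., 2026). We know of three ways around it. The precision can grow with $T$ (Golovin et al., 2013). For a single fixed loss, the best grid point can be found by cutting planes, with a number of queries exponential in $d$ (Basu & Oertel, 2017). Closest to this paper, Markov et al. (2023) train on a fine grid to compete with a randomly shifted coarse grid. They need a fixed smooth loss satisfying the Polyak–Łojasiewicz condition. Their refinement grows with the squared condition number and, under gradient noise, with the inverse of the target error.

In this paper, the precision is fixed and the losses are an arbitrary convex sequence. The benchmark has $s$ fewer bits than the training format, and we call these the *spare bits*. Our findings are as follows.

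1. The error in (1) can be replaced by the actual excess loss of the best $(m-s)$-bit model. With $\lceil\log_2d\rceil$ spare bits, the remaining term is $\tilde O(GDd/\sqrt T)$, where $G$ bounds the gradients. Neither smoothness nor a growth condition is needed (Theorem 1).
2. A single algorithm attains such a guarantee for all $s$ at once, together with a bound that improves both terms of (1). Gradients can be quantized without clipping or distributional assumptions (Theorems 2 and 3).
3. Each spare bit halves the exponent in our bounds, and this exponent is optimal up to a constant factor over all algorithms (Theorem 4).
4. The number of spare bits needed for polynomial regret is determined up to an additive constant (Corollary 1).

**Notations.** $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\mathbb 1[\cdot]$ is the indicator. A measure $\mu$ is a nonnegative function on a finite set, and $|\mu|$ is its total mass. The letters $c$ and $C$ denote positive absolute constants.

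## 2 PRELIMINARIES

### 2.1 Online Learning

Let $\mathcal S\subset\mathbb R^d$, $d\ge2$, be compact and convex with $0\in\mathcal S$. Its Euclidean and $\ell_\infty$ diameters are $D$ and $D_\infty$. The horizon $T$ is known, and the losses $f_1,\dots,f_T$ are fixed in advance. At iteration $t$, the server picks $w_t\in\mathcal S$, possibly at random. Its regret is
$$R(T)=\sum_{t=1}^T\big(f_t(w_t)-f_t(w^*)\big),\qquad w^*\in\arg\min_{w\in\mathcal S}\sum_{t=1}^Tf_t(w).$$

### 2.2 Weight Quantization

We use the linear format with one scaling parameter, as in Hou et al. (2019). For $l\ge2$, let $k_l=2^{l-1}-1$. The $l$-bit weights form the closed cone
$$\mathcal Q_l=\{\alpha b:\ \alpha\ge0,\ b\in\mathbb Z^d,\ \|b\|_\infty\le k_l\}.$$
Training uses $m\ge2$ bits, so $\Delta_w=1/k_m$. Let $Q_w(w)$ be a nearest point to $w$ in $\mathcal Q_m$. It is a projection onto a ray, so $\|Q_w(w)\|\le\|w\|$. Comparing with $0$ and with coordinatewise rounding gives, for $w\in\mathcal S$,
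$$\|w-Q_w(w)\|\le\rho:=\min\{D,\ \sqrt d\,D_\infty\Delta_w/2\}.$$

For $s\in\{0,\dots,m-2\}$, the excess loss of the best $(m-s)$-bit model is
$$\mathrm{err}_s=\min_{u\in\mathcal Q_{m-s}\cap\mathcal S}\ \frac1T\sum_{t=1}^T\big(f_t(u)-f_t(w^*)\big).$$
The minimum is over both the integer vector and the scale. Thus $R(T)/T-\mathrm{err}_s$ is the average regret against that model. If all the losses are equal, no method with weights in $\mathcal Q_m\cap\mathcal S$ has $R(T)/T<\mathrm{err}_0$.

### 2.3 Stochastic Gradient Quantization

The linear gradient quantizer $Q_g$ has resolution $\Delta_g$, the reciprocal of a positive integer. It rounds each entry of $g$ at random to a neighboring multiple of $\Delta_g\|g\|_\infty$, preserving the mean (Alistarh et al., 2017; Wen et al., 2017). Hence
$$\mathbb E\,Q_g(g)=g,\qquad\|Q_g(g)\|_\infty\le\|g\|_\infty,\qquad\|Q_g(g)-g\|_\infty\le\Delta_g\|g\|_\infty.\tag{2}$$

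## 3 PROPERTIES OF TRAINING WITH SPARE BITS

At iteration $t$, the server sends $\hat w_t=Q_w(w_t)$ to a worker. The worker returns the gradient at $\hat w_t$, possibly quantized, and the scalar $f_t(\hat w_t)$ from its forward pass. Section 3.3 shows how to dispense with this scalar. With several workers, $f_t$ is the average of their losses, and the server averages their replies.

### 3.1 Assumptions

On the convex hull of $\mathcal S\cup Q_w(\mathcal S)$, we assume of every worker's loss, and hence of $f_t$, that: (**A1**) it is convex and differentiable; (**A2**) its gradient is $L$-Lipschitz; (**A3**) its gradient has Euclidean norm at most $G$ and $\ell_\infty$ norm at most $G_\infty$, where $G\le\sqrt d\,G_\infty$; and (**A4**) its absolute value is at most $GD$.

Assumptions **A1**–**A3** are made by Hou et al. (2019). Assumption **A4** is a normalization that always holds after subtracting $f_t(0)$. We write
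$$\varepsilon_w=\min\{L\rho^2/2,\ 2G\rho\},\qquad\Lambda=\ln(2^mdT),\qquad h_s=\min\{2^d,\ 160\,d\,2^{16d/2^s}\}.$$

### 3.2 Weight Quantization with Full-Precision Gradient

A natural approach keeps a distribution over the low-bit models and takes the gradient at its mean. The mean is usually not representable, and rounding it creates an error floor. The following Proposition avoids rounding. It splits the distribution into a few pieces, all of which have exactly representable means except for a negligible remainder.

**Proposition 1.** *Let $p$ be a measure on a finite set $\mathcal U\subset\mathcal Q_{m-s}\cap\mathcal S$. There are at most $n_s:=h_s\Lambda$ measures $\mu_j$ with $\sum_j\mu_j=p$, and points $q_j\in\mathcal Q_m\cap\mathcal S$, such that*
$$\sum_j\Big\|\sum_u\mu_j(u)(u-q_j)\Big\|\le\frac{D|p|}T.$$

The bound $2^d$ in $h_s$ comes from a parity argument, as in the theorem of Doignon (1973). The other bound comes from a zero-sum problem of the type introduced by Erdős et al. (1961), which we treat with the group-algebra method of Olson (1969) and Petrov (2016). For the classical problem, in which the centroid lies on the original lattice, bounds exponential in $d$ are due to Zakharov (2020) and Han & Zhang (2026). We need an exponent that decreases as the lattice is refined, and prove this in Appendix A.

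**The algorithm.** Each ray of $\mathcal Q_{m-s}$ meets $\mathcal S$ in a segment of length at most $D$. Let $\mathcal U_s$ consist of $T+1$ equally spaced points on each segment. Then
$$\ln|\mathcal U_s|\le d\Lambda,\qquad\min_{u\in\mathcal U_s}\sum_t\big(f_t(u)-f_t(w^*)\big)\le T\,\mathrm{err}_s+GD.\tag{3}$$
The experts are the elements of the disjoint union of the $\mathcal U_s$, together with one expert $\circ$. This expert holds a full-precision point $x_t\in\mathcal S$, with $x_1=0$. The server keeps a distribution $p_t$ on the experts. The parameters are $p_1$, the rates $\eta_e>0$, a mixing weight $\gamma\in[0,1/2]$, and the step size $\eta=D/(G\sqrt T)$. Iteration $t$ has four steps.

1. Apply Proposition 1 to the restriction of $p_t$ to each $\mathcal U_s$. Number all the nonzero pieces as $(\mu_j,q_j)$, $j\ge1$. Let $\mu_0$ be the restriction of $p_t$ to $\circ$, and let $q_0=x_t$.
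2. Draw $J=j$ with probability $\pi_j=(1-\gamma)|\mu_j|+\gamma\mathbb 1[j=0]$. Set $w_t=q_J$, and from the reply form
$$A_t(v)=f_t(\hat w_t)+\langle\nabla f_t(\hat w_t),v-\hat w_t\rangle.$$
3. Let $Y_t(u)=A_t(u)+3GD$ for $u\ne\circ$, and $Y_t(\circ)=A_t(x_t)+\varepsilon_w+3GD$. Set
$$\hat\ell_t(e)=\frac{\mu_J(e)}{p_t(e)\pi_J}Y_t(e),\qquad\beta_t=\frac{\eta G^2}{2\pi_0},\qquad\ell_t(e)=\hat\ell_t(e)-\beta_t\mathbb 1[e=\circ].$$
4. Update
$$p_{t+1}(e)=p_t(e)\exp\big(-\eta_e(\ell_t(e)+\lambda_t)\big),\tag{4}$$
where $\lambda_t$ makes the total mass one. Let $x_{t+1}$ be the projection of $x_t-\eta\mathbb 1[J=0]\nabla A_t/\pi_0$ onto $\mathcal S$.

The estimator follows Auer et al. (2002) and the kernel viewpoint of Bubeck et al. (2017). Update (4) is the multi-scale rule of Bubeck et al. (2019). The bonus $\beta_t$ is a device from the literature on combining bandit algorithms (Agarwal et al., 2017; Foster et al., 2020).

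We first keep only one set $\mathcal U_s$, and omit $\circ$, $x_t$ and $\beta_t$. Then $w_t=\hat w_t$, so the regret is that of the quantized weights themselves.

**Theorem 1.** *Assume **A1**, **A3** and **A4**, and fix $s$. With parameters as in Appendix B.2, all $w_t$ lie in $\mathcal Q_m\cap\mathcal S$, and*
$$\mathbb E\frac{R(T)}T\le\mathrm{err}_s+CGD\Lambda\sqrt{\frac{d\,h_s}T}.\tag{5}$$
*In particular, if $s\ge\log_2d$, the last term is $O(GDd\Lambda/\sqrt T)$.*

For example, if $w^*$ is ternary, then $\lceil\log_2d\rceil+2$ bits per weight make the average regret vanish, whereas (1) stays above $LD^2$. This number of bits does not depend on $T$, $L$, or a condition number.

Using all the experts removes the need to choose $s$.

**Theorem 2.** *Assume **A1**–**A4**. With parameters as in Appendix B.3,*
$$\mathbb E\frac{R(T)}T\le\min\left\{\varepsilon_w+\frac{50\,GD}{\sqrt T},\ \ \min_{0\le s\le m-2}\Big(\mathrm{err}_s+\frac{CGD\,d\,h_s\Lambda^3}{\sqrt T}\Big)\right\}.\tag{6}$$

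Since $\varepsilon_w\le LD^2/2$, the first branch has at most half the error of (1), and this error tends to zero with $\Delta_w$. On its own, that branch follows from the inexact-oracle inequality of Devolder et al. (2014). The content of Theorem 2 is that the other branches hold at the same time, while the first keeps its $O(GD/\sqrt T)$ rate.

### 3.3 Weight Quantization with Quantized Gradient

The server now forms $A_t$ with $Q_g(\nabla f_t(\hat w_t))$ in place of the gradient. Let
$$\tilde G=\min\{\sqrt d\,G_\infty,\ G+\sqrt d\,\Delta_gG_\infty\}.$$

**Theorem 3.** *With quantized gradients, Theorems 1 and 2 hold with $\tilde G$ in place of $G$, and with $\varepsilon_w$ and $\mathrm{err}_s$ unchanged. In particular, for every $\Delta_g$,*
$$\mathbb E\frac{R(T)}T\le\min\left\{\varepsilon_w+\frac{50\,G_\infty D_\infty d}{\sqrt T},\ \ \min_s\Big(\mathrm{err}_s+\frac{CG_\infty D_\infty d^2h_s\Lambda^3}{\sqrt T}\Big)\right\}.\tag{7}$$
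*If the server may shrink the scale of the weights it sends, the same bounds hold with the $1/\sqrt T$ terms doubled, without loss values and without **A4**.*

The $O(\cdot)$ in (1) treats $G_\infty$ and $D_\infty$ as constants. On this scale, the first branch of (7) has no slowdown factor. It needs neither the normality assumption nor the extra error that come with clipping.

### 3.4 Lower Bound

The coefficient in (5) is superpolynomial when there are few spare bits. The following Theorem shows that this cannot be avoided. It covers every randomized algorithm that picks any $w_t\in\mathcal S$ and any $\hat w_t\in\mathcal Q_m$, and then observes $f_t(\hat w_t)$ and $\nabla f_t(\hat w_t)$ exactly.

**Theorem 4.** *There is $c>0$ with the following property. Let $\mathcal S=[-D_\infty/2,D_\infty/2]^d$, $G,L>0$, $0\le s\le m-2$ and $2^s\le cd$. For every $T$ and every algorithm, some loss sequence satisfying **A1**–**A4** has*
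$$\mathbb E\frac{R(T)}T\ge\mathrm{err}_s+c\,\varepsilon_w\min\left\{1,\ \frac{e^{cd/2^s}}{\sqrt{dT}}\right\}.\tag{8}$$

Thus a gap of order $\varepsilon_w$ persists for all $T\le e^{2cd/2^s}/d$. The construction hides the best model among sparse random binary vectors. Such vectors were used by Bitz et al. (2017) for zero-sum lower bounds.

To compare (5) and (8), let $\mathcal R_s(T)$ be the minimax value of $\mathbb ER(T)-T\,\mathrm{err}_s$ on the cube under **A1**, **A3** and **A4**. Define the optimal coefficient
$$\Gamma_s=\sup_T\frac{\mathcal R_s(T)}{GD\Lambda\sqrt T}.$$

**Corollary 1.** *Fix the bit-width $l=m-s$ of the benchmark, and let $d\to\infty$. For $2^s\le cd$,*
$$d^{-O(1)}e^{cd/2^s}\le\Gamma_s\le Cd\,2^{8d/2^s},$$
*and the upper bound holds for every $s$. Hence $\Gamma_s\le d^{O(1)}$ if and only if $s\ge\log_2d-\log_2\log_2d-O(1)$.*

## 4 CONCLUSION

In this paper, we showed that the error floor of training with quantized weights and gradients can be lowered to the excess loss of the best quantized model. The cost is a coefficient $2^{\Theta(d/2^s)}$, up to polynomial factors, and it becomes polynomial at about $\log_2(d/\log d)$ spare bits. The algorithm differs from the preconditioned update of Hou et al. (2019), and we do not claim these guarantees for that update. The workers do the usual computation, but the server handles exponentially many experts. Efficient algorithms for structured losses, and the exact constant in the exponent, are not addressed here.

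## A LEMMAS

**Lemma 1.** *Let $\omega$ be a measure on a finite set whose elements carry labels $b(u)\in\mathbb Z^d$ with $\|b(u)\|_\infty\le k_{m-s}$. There is a measure $\nu\le\omega$ with $|\nu|\ge|\omega|/h_s$ and $\sum_u\nu(u)b(u)\in\mathcal Q_m$.*

### A.1 Proof for Lemma 1

*Proof.* Assume $|\omega|=1$, and write $k=k_{m-s}$. We treat the two terms of $h_s$ separately.

**The bound $2^d$.** Consider decompositions $\omega=\sum_v\nu_v$, indexed by $v\in\{-k,\dots,k\}^d$, such that $\sum_u\nu_v(u)b(u)=|\nu_v|v$. Grouping by label gives one, and they form a compact set. Choose one that minimizes $\sum_v|\nu_v|\|v\|^2$.

Suppose $\nu_v$ and $\nu_{v'}$ are nonzero, with $v\ne v'$ and $v\equiv v'\pmod2$. Move a small multiple of $\nu_v/|\nu_v|+\nu_{v'}/|\nu_{v'}|$ to the piece indexed by $(v+v')/2$. This preserves the constraints and strictly lowers the objective, a contradiction. So at most $2^d$ pieces are nonzero, and the largest has mass at least $2^{-d}$.

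**The second bound.** This is only needed for $s\ge5$. Let
$$r=\min\{2^{s-3},d\},\qquad N=\lceil4^{1+d/r}\rceil.$$
Fix a large prime $P$, and let $\mathcal A=\mathbb F_P[z_1,\dots,z_d]/(z_1^P-1,\dots,z_d^P-1)$. Write $z^b=\prod_iz_i^{b_i}$ for $b\in\mathbb Z^d$. Let $\mathfrak a$ be the ideal generated by the $z_i-1$. Since $(z_i-1)^P=0$, we have $\mathfrak a^{dP}=0$. The quotient $\mathcal A/\mathfrak a^d$ is spanned by the monomials of degree less than $d$ in the $z_i-1$. Its dimension is therefore at most $\binom{2d-1}d\le4^{d-1}$.

*Step 1: good arrays.* Take an array of vectors $a_{i,j}\in\mathbb Z^d$, with $i\in[2r]$ and $j\in[N]$. For a position $x\in[N]^{2r}$, let $a(x)=\sum_ia_{i,x_i}$. Let $W$ be the space of functions $\chi:[N]^{2r}\to\mathbb F_P$ such that
$$\sum_{x:\,x_S=\xi}\chi(x)z^{a(x)}\in\mathfrak a^d\quad\text{for all }S\subset[2r]\text{ with }|S|=r\text{ and all }\xi\in[N]^S.\tag{9}$$
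By summation, (9) then also holds for $|S|<r$. The codimension of $W$ is at most
$$\binom{2r}rN^r4^{d-1}\le4^{r+d-1}N^r\le N^{2r}/4.$$
Hence there are at most $N^{2r}/4$ positions at which every $\chi\in W$ vanishes. Call the array *good* if some $\chi\in W$ has $\chi(1,\dots,1)=1$.

Let the entries be the labels of independent samples from $\omega$. Permutations within rows preserve this law and act transitively on positions. So the array is good with probability at least $3/4$. Fix a first column $(v_1,\dots,v_{2r})$ for which the conditional probability is at least $3/4$.

Draw $5P$ independent arrays with this first column. They use $n=10Pr(N-1)$ new samples. By Hoeffding's inequality, for all large $P$ there is an outcome in which at least $3P$ arrays are good and each $u$ is sampled at most $n(\omega(u)+P^{-1/3})$ times. Fix this outcome and $3P$ good arrays.

*Step 2: a vanishing product.* Adjoin variables $y_1,\dots,y_{2r}$ with $y_i^P=1$. This gives the group algebra of $(\mathbb Z/P)^{d+2r}$. The ideal $\mathfrak b$ generated by the $y_i-1$ satisfies $\mathfrak b^{2rP}=0$. For a good array with its function $\chi$, define
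$$F=\sum_x\chi(x)\prod_{i:\,x_i\ne1}y_i\,z^{a_{i,x_i}-v_i}.\tag{10}$$
Expanding $\prod_{i:x_i\ne1}y_i=\prod_i\big(y_i+(1-y_i)\mathbb 1[x_i=1]\big)$ gives
$$F=z^{-\sum_iv_i}\sum_{S\subset[2r]}\ \prod_{i\in S}(1-y_i)\prod_{i\notin S}y_i\sum_{x:\,x_S=(1,\dots,1)}\chi(x)z^{a(x)}.$$
By (9), the terms with $|S|\le r$ lie in the ideal generated by $\mathfrak a^d$. The others lie in $\mathfrak b^{r+1}$. Split each of the $3P$ elements $F$ in this way, and multiply them. Every resulting term has at least $P$ factors of the first kind or at least $2P$ of the second. The product is therefore zero.

*Step 3: a zero-sum set.* Expand the same product using (10), choosing one position in each array. Choosing $(1,\dots,1)$ everywhere contributes $1$ to the coefficient of the group identity. Some other choice must therefore also give the identity.

That choice selects a nonempty set $I$ of new samples, with at most $2r$ from each array. The exponent of $y_i$ shows that the number $t_i$ selected from row $i$ is divisible by $P$. The exponent of $z$ shows that the labels in $I$ sum to $\sum_it_iv_i\equiv0\pmod P$. Thus $P\le|I|\le6rP$, and the sum of the labels is $Pb$ for an integer vector $b$ with
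$$\|b\|_\infty\le6rk\le2^sk_{m-s}\le k_m.$$

*Step 4: the limit.* Let $\nu_P(u)$ be the number of samples in $I$ equal to $u$, divided by $n$. Then $\nu_P\le\omega+P^{-1/3}$ and $\sum_u\nu_P(u)b(u)\in\mathcal Q_m$. Moreover,
$$|\nu_P|\ge\frac Pn\ge\frac1{40r4^{d/r}}\ge\frac1{160\,d\,2^{16d/2^s}}.$$
As $\mathcal Q_m$ is closed, any subsequential limit of $\nu_P$ as $P\to\infty$ has the required properties. □

**Lemma 2** (cf. Bubeck et al., 2019). *If $\eta_e\ell_t(e)\ge-1$ for all $e$ and $t$, then update (4) satisfies, for every expert $e^*$,*
$$\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(e^*)\big)\le\frac{\ln(1/p_1(e^*))}{\eta_{e^*}}+\sum_e\frac{p_1(e)}{\eta_e}+\sum_t\sum_e\eta_ep_t(e)\ell_t(e)^2.$$

### A.2 Proof for Lemma 2

*Proof.* Let $\Phi_t=\ln(1/p_t(e^*))/\eta_{e^*}+\sum_ep_t(e)/\eta_e\ge0$. We use $1+x\le\exp(x)$, and $\exp(-x)\le1-x+x^2$ for $x\ge-1$. These give
$$p_{t+1}(e)(1+\eta_e\lambda_t)\le p_t(e)\exp(-\eta_e\ell_t(e))\le p_t(e)\big(1-\eta_e\ell_t(e)+\eta_e^2\ell_t(e)^2\big).$$
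Divide by $\eta_e$ and sum over $e$. It follows that
$$\Phi_{t+1}-\Phi_t=\ell_t(e^*)+\lambda_t+\sum_e\frac{p_{t+1}(e)-p_t(e)}{\eta_e}\le\ell_t(e^*)-\langle p_t,\ell_t\rangle+\sum_e\eta_ep_t(e)\ell_t(e)^2.$$
Summing over $t$ completes the proof. □

## B PROOFS

### B.1 Proof for Proposition 1

*Proof.* Let $k=k_{m-s}$. Write each nonzero $u\in\mathcal U$ as $\alpha(u)b(u)$, with $b(u)$ integral and $\|b(u)\|_\infty\le k$. Then $0<\alpha(u)\le D$. Define $\omega(u)=\alpha(u)p(u)$ on $\mathcal U\setminus\{0\}$.

Apply Lemma 1, subtract the measure obtained, and repeat, for $\lceil h_s\ln(kdT)\rceil$ steps or until nothing remains. This gives measures $\nu_j$ and a remainder $\omega'$ with $|\omega'|\le D|p|/(kdT)$. Put
$$\mu_j(u)=\frac{\nu_j(u)}{\alpha(u)},\qquad q_j=\frac{\sum_u\mu_j(u)u}{|\mu_j|}=\frac{\sum_u\nu_j(u)b(u)}{|\mu_j|}.$$
The first expression shows that $q_j\in\mathcal S$, and the second that $q_j\in\mathcal Q_m$. These pieces contribute zero to the sum in the Proposition.

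Pair the last piece $p-\sum_j\mu_j$ with the point $0$. It contributes
$$\Big\|\sum_u\omega'(u)b(u)\Big\|\le k\sqrt d\,|\omega'|\le D|p|/T.$$
There are at most $h_s\ln(kdT)+2\le h_s\Lambda$ pieces, since $2k\le2^m$ and $h_s\ge4$. □

### B.2 Proof for Theorem 1

*Proof.* We first derive estimates that hold with or without the expert $\circ$. Let $\mathbb E_t$ denote expectation given the past, and let $B=8GD$. Let $H_j$ be the affine tangent to $f_t$ at $Q_w(q_j)$. We use only the following properties of the affine function $A_t$:
$$\mathbb E_t[A_t\mid J=j]=H_j,\qquad|A_t|\le3GD\text{ on }\mathcal S,\qquad\|\nabla A_t\|\le G.\tag{11}$$
The second follows from **A3**, **A4** and $\|\hat w_t\|\le D$. As $\varepsilon_w\le2GD$, we have $0\le Y_t\le B$.

By convexity, $H_j\le f_t$. So for every expert $u\ne\circ$,
$$\mathbb E_t\hat\ell_t(u)=\sum_j\frac{\mu_j(u)}{p_t(u)}H_j(u)+3GD\le f_t(u)+3GD.\tag{12}$$

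For $j\ge1$ we have $Q_w(q_j)=q_j$, and hence
$$\sum_u\mu_j(u)H_j(u)=|\mu_j|f_t(q_j)+\Big\langle\nabla f_t(q_j),\sum_u\mu_j(u)(u-q_j)\Big\rangle.$$
By Proposition 1, the inner products sum to at least $-GD/T$. When $\circ$ is present, **A2**, **A3** and $\|x_t-Q_w(x_t)\|\le\rho$ give $H_0(x_t)+\varepsilon_w\ge f_t(x_t)$. Also, $\mathbb E_tf_t(w_t)\le\sum_j|\mu_j|f_t(q_j)+\gamma GD$. Together these give
$$\mathbb E_tf_t(w_t)+3GD\le\mathbb E_t\langle p_t,\hat\ell_t\rangle+\gamma GD+GD/T.\tag{13}$$

Finally, $\mu_j\le p_t$ and $\pi_j\ge|\mu_j|/2$. Summing over the at most $n_s$ pieces on $\mathcal U_s$,
$$\mathbb E_t\sum_{u\in\mathcal U_s}p_t(u)\hat\ell_t(u)^2\le B^2\sum_j\sum_{u\in\mathcal U_s}\frac{\mu_j(u)^2}{p_t(u)\pi_j}\le2B^2n_s.\tag{14}$$

Now use only $\mathcal U_s$, with $\gamma=0$, uniform $p_1$, and $\eta_e=\sqrt{(1+d\Lambda)/(2B^2n_sT)}$. Then $\ell_t=\hat\ell_t\ge0$. Apply Lemma 2 to the minimizer in (3), and use (12)–(14). This gives
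$$\mathbb ER(T)\le T\,\mathrm{err}_s+2GD+2B\sqrt{2n_sT(1+d\Lambda)}.$$
Since $n_s=h_s\Lambda$, (5) follows. If $s\ge\log_2d$, then $h_s=O(d)$. □

### B.3 Proof for Theorem 2

*Proof.* Take
$$\gamma=\frac1{2\sqrt T},\qquad\eta_\circ=\frac1{B\sqrt T},\qquad\eta_u=\frac1{mn_sB\sqrt T},\qquad p_1(u)=\frac1{m^2n_s|\mathcal U_s|}\quad(u\in\mathcal U_s).$$
Give the remaining mass, which is at least $1/2$, to $\circ$.

We have $\pi_0\ge\max\{\gamma,p_t(\circ)\}$. Hence $\eta_\circ\beta_t\le1$, so Lemma 2 applies. It also follows that $p_t(\circ)\beta_t\le GD/(2\sqrt T)$.

There are $m-1$ values of $s$, so $\sum_ep_1(e)/\eta_e\le2B\sqrt T$. Moreover, $\ell_t(\circ)^2\le\hat\ell_t(\circ)^2+\beta_t^2$ and $\mathbb E_t[p_t(\circ)\hat\ell_t(\circ)^2]\le B^2$. With (14), the expectation of the last term in Lemma 2 is at most $3B\sqrt T+GD\sqrt T/2$.

Substitute $\langle p_t,\hat\ell_t\rangle=\langle p_t,\ell_t\rangle+p_t(\circ)\beta_t$ in (13), and sum over $t$. For every expert $e$,
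$$\mathbb E\sum_tf_t(w_t)\le\mathbb E\sum_t\big(\ell_t(e)-3GD\big)+\frac{\ln(1/p_1(e))}{\eta_e}+43GD\sqrt T.\tag{15}$$

Let $e$ be the minimizer in (3). Since $h_s\le2^d$ and $m=O(\Lambda)$, we have $\ln(1/p_1(e))=O(d\Lambda)$ and $1/\eta_e=O(h_s\Lambda^2GD\sqrt T)$. With (12), this proves the branch of (6) indexed by $s$.

Now let $e=\circ$, and write $g_t=\nabla f_t(Q_w(x_t))$. Convexity gives
$$\mathbb E_t\ell_t(\circ)-3GD=H_0(x_t)+\varepsilon_w-\beta_t\le f_t(w^*)+\varepsilon_w+\langle g_t,x_t-w^*\rangle-\beta_t.$$
By (11), the vector $\mathbb 1[J=0]\nabla A_t/\pi_0$ has conditional mean $g_t$ and second moment at most $G^2/\pi_0=2\beta_t/\eta$. Projection is nonexpansive, so
$$\langle g_t,x_t-w^*\rangle-\beta_t\le\frac{\|x_t-w^*\|^2-\mathbb E_t\|x_{t+1}-w^*\|^2}{2\eta}.$$
In expectation, these terms sum to at most $D^2/(2\eta)=GD\sqrt T/2$. Thus (15) gives
$$\mathbb ER(T)\le T\varepsilon_w+(43+\tfrac12+8\ln2)GD\sqrt T\le T\varepsilon_w+50GD\sqrt T.\qquad\square$$

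### B.4 Proof for Theorem 3

*Proof.* By (2), the quantized gradient is unbiased and has norm at most $\tilde G$. Also, $\tilde G\ge G$. So (11) holds with $\tilde G$, and both preceding proofs apply to the algorithm run with $\tilde G$. The inequality $H_0(x_t)+\varepsilon_w\ge f_t(x_t)$ involves only the true gradient, so $\varepsilon_w$ is unchanged. As $\tilde GD\le dG_\infty D_\infty$, we obtain (7).

For the last claim, replace $f_t$ by $f_t-f_t(0)$. This leaves the regret and gradients unchanged, and **A4** now holds. Let $q=Q_w(w_t)$, and let $\tilde g$ denote the returned quantized gradient. The server chooses one of two actions with equal probability:

- It sends $q$, and sets $A_t(v)=2\langle\tilde g,v-q\rangle$.
- It sends $Uq\in\mathcal Q_m$, with $U$ uniform on $[0,1]$, and sets $A_t(v)=2\langle\tilde g,q\rangle$.

Since $f_t(q)=\int_0^1\langle\nabla f_t(yq),q\rangle\,dy$, the mean of $A_t$ is the tangent at $q$. Thus (11) holds with $2\tilde G$ in place of $G$. □

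### B.5 Proof for Theorem 4

*Proof.* Let $k=k_{m-s}$, so that $2^sk\le k_m\le2^{s+1}k$. Rescaling the weights leaves the formats, $GD$ and $\varepsilon_w$ unchanged. We may therefore take $\mathcal S=[-k,k]^d$, and then $\rho\le\sqrt d/2^s$. Put
$$d'=\lfloor d/2\rfloor,\qquad\theta=2^{-s-10},\qquad\tau=\theta d'/8,\qquad\delta=e^{-\tau/17}.$$
We have $\tau\ge d/(3\cdot2^{s+13})$, so $\tau\ge50$ if $c$ is small enough.

*Step 1: the functions.* Let $o$ have its first $d'$ coordinates equal to $\theta$ and the rest equal to $k$. Let $u$ have independent Bernoulli($\theta$) entries in its first $d'$ coordinates and the rest equal to $k$. Then $u\in\mathcal Q_{m-s}\cap\mathcal S$, and $\xi=u-o$ has mean zero. For $a\in[-1,1]^d$, define
$$\psi_0(a)=\tfrac\theta2\|a\|^2,\qquad\psi_u(a)=\max\big\{\psi_0(a),\ \tfrac\theta4\|a\|^2+\langle a,\xi\rangle+\tau\big\}.$$
For $*\in\{0,u\}$, let
$$\phi_*(x)=\max_{a\in[-1,1]^d}\big(\langle a,x-o\rangle-\psi_*(a)\big).$$
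Both $\psi_*$ are $(\theta/2)$-strongly convex and take values in $[0,2d]$. Hence $\phi_*$ is convex, its gradient is the maximizer, and this gradient is $(2/\theta)$-Lipschitz.

Taking $a=0$ shows that $\phi_u\ge-\tau$ everywhere. The second term of $\psi_u$ shows that $\phi_u(u)\le-\tau$. So $u$ minimizes $\phi_u$, with value $-\tau$.

*Step 2: most queries reveal nothing.* Let $a(x)=\nabla\phi_0(x)$. This is $(x-o)/\theta$ clipped entrywise to $[-1,1]$. Call $x$ *exposed* if $\langle a(x),\xi\rangle>\tau$. For fixed $x$, this sum has independent centered terms bounded by $1$, and variance at most $8\tau$. Bernstein's inequality gives
$$\Pr_u(x\text{ is exposed})\le\exp\Big(-\frac{\tau^2}{2(8\tau+\tau/3)}\Big)\le\delta.\tag{16}$$

Consider $q=\alpha b\in\mathcal Q_m$. If $\alpha\ge2\theta$, then $|q_i-\theta|\ge\theta$ for all $i\le d'$. If $\alpha<2\theta$, then $|q_i|\le2\theta k_m\le k/2$, so $|q_i-k|\ge\theta$ for all $i>d'$. In both cases $\|a(q)\|^2\ge d'$, that is, $\frac\theta4\|a(q)\|^2\ge2\tau$.

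If $q$ is not exposed, it follows that $\psi_u(a(q))=\psi_0(a(q))$. As $\psi_u\ge\psi_0$, the vector $a(q)$ is then the maximizer for both functions. Therefore
$$q\in\mathcal Q_m\text{ not exposed}\ \Longrightarrow\ \phi_u(q)=\phi_0(q)\ \text{ and }\ \nabla\phi_u(q)=\nabla\phi_0(q).\tag{17}$$

*Step 3: no fixed point is good for most $u$.* We claim that for every fixed $x\in\mathbb R^d$,
$$\Pr_u\big(\phi_u(x)<-\tau/2\big)\le1/8.\tag{18}$$
First suppose $\phi_0(x)\ge2\tau$. Unless $x$ is exposed, the choice $a=a(x)$ gives $\phi_u(x)\ge\phi_0(x)-2\tau\ge0$. The claim follows from $\delta\le1/8$.

Otherwise, $\|x-o\|_1\le\phi_0(x)+\theta d/2\le14\tau$. Whenever $\|\xi\|^2\ge\tau$, the choice $a=-\xi$ gives
$$\phi_u(x)\ge-Z,\qquad Z:=|\langle\xi,x-o\rangle|+\tfrac\theta2\|\xi\|^2.$$
As $\mathbb E|\xi_i|\le2\theta$ and $\mathbb E\|\xi\|^2\le8\tau$, we have $\mathbb EZ\le32\theta\tau$. Hence $\Pr(Z>\tau/2)\le64\theta\le1/16$. Also, $\|\xi\|^2$ has mean at least $7\tau$ and variance at most $8\tau$. Chebyshev's inequality gives $\Pr(\|\xi\|^2<\tau)\le1/16$. This proves (18).

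*Step 4: the losses.* Let $\sigma=\min\{1,1/(40\sqrt{dT\delta})\}$, and set
$$f_t(x)=\sigma\phi_u(x)+\langle\zeta_t,x-o\rangle+d\,\zeta_t'.$$
The entries of $\zeta_t$ and the scalars $\zeta_t'$ are independent, with density $\cos^2(\pi y/2)$ on $[-1,1]$. The *null run* uses $\phi_0$ in place of $\phi_u$, and so does not depend on $u$.

Let $M=\lfloor4T\delta\rfloor$. Let $\mathcal E_u$ be the event that at most $M$ queries $\hat w_t$ are exposed, and that $\phi_u(w_t)\ge-\tau/2$ in at least $T/2$ iterations. For random $u$ in the null run, each condition fails with probability at most $1/4$, by (16), (18) and Markov's inequality. Fix $u$ for which $\mathcal E_u$ has null probability at least $1/2$.

*Step 5: change of measure.* Define a *hybrid run* that uses $\phi_u$ at the first $M$ exposed queries and $\phi_0$ at all other queries. By (17), the true and hybrid runs agree until an $(M+1)$th exposed query is made. So $\mathcal E_u$ has the same probability in both.

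The reply at a query $q$ is equivalent to
$$\Big(\nabla f_t(q),\ \frac{f_t(q)-\langle\nabla f_t(q),q-o\rangle}d\Big)=\sigma\Big(a,-\frac{\psi_*(a)}d\Big)+(\zeta_t,\zeta_t'),\qquad a=\nabla\phi_*(q).$$
Replacing $\phi_0$ by $\phi_u$ shifts each of these $d+1$ coordinates by at most $2\sigma$.

The square root of the noise density has a derivative of $L^2$ norm $\pi/2$. So the Hellinger affinity $\int\sqrt{pp'}$ between this density and such a shift is at least $1-\pi^2\sigma^2/2\ge1-5\sigma^2$. For a whole reply, the affinity is at least $A:=\max\{0,1-5(d+1)\sigma^2\}$.

Along any history, the conditional laws of the hybrid and null replies differ in at most $M$ iterations. By backward induction on $t$, the affinity of the remaining transcripts is at least $A^i$ when at most $i$ such iterations remain. The full transcripts thus have affinity at least $A^M\ge1-5(d+1)M\sigma^2$. Their total variation distance is at most
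$$\sqrt{10(d+1)M}\,\sigma\le\sqrt{80\,dT\delta}\,\sigma\le1/4.$$
Hence $\mathcal E_u$ has probability at least $1/4$ in the true run.

*Step 6: the regret.* The noise at iteration $t$ is centered and independent of $w_t$. Also, $\phi_u\ge-\tau=\phi_u(u)$. Therefore
$$\mathbb E\big[R(T)-T\,\mathrm{err}_s\big]\ge\mathbb E\sum_t\big(f_t(w_t)-f_t(u)\big)=\sigma\,\mathbb E\sum_t\big(\phi_u(w_t)+\tau\big)\ge\frac{\sigma\tau T}{16}.$$
Some realization of the noise attains this bound, and it gives a fixed loss sequence.

On the convex hull of $\mathcal S\cup Q_w(\mathcal S)$, we have $\|x\|\le k\sqrt d$, so $\|x-o\|_1\le2kd$ and $|f_t|\le5kd$. Moreover, $\|\nabla f_t\|_\infty\le2$ and $D=2k\sqrt d$. Multiplying the losses by
$$\kappa=\min\{G/(3\sqrt d),\ L\theta/2\}$$
makes them satisfy **A1**–**A4**. Finally, $\kappa\tau$ is at least an absolute constant times $\min\{G\sqrt d/2^s,\ Ld/4^s\}\ge\varepsilon_w/2$, and
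$$\sigma\ge\frac1{40}\min\Big\{1,\frac{e^{\tau/34}}{\sqrt{dT}}\Big\}.$$
This proves (8) for small enough $c$. □

### B.6 Proof for Corollary 1

*Proof.* Theorem 1 gives $\Gamma_s\le C\sqrt{dh_s}$, which is the upper bound.

For the lower bound, take $L$ large enough that $\varepsilon_w=2G\rho=GD\Delta_w$. Apply Theorem 4 with $T=\lceil e^{2cd/2^s}\rceil$. This gives
$$\Gamma_s\ge\frac{c\,\Delta_w\,e^{cd/2^s}}{\Lambda\sqrt d}.$$
Since $l$ is fixed and $2^s\le cd$, we have $1/\Delta_w=O(d)$ and $\Lambda=O(d)$. The lower bound follows.

Together, the two bounds show that $\Gamma_s\le d^{O(1)}$ exactly when $d/2^s=O(\log d)$. This is the stated condition on $s$. □
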